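# Minimum Cross-Entropy Methods with Finite Memory for Two-Sided Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridder and Rubinstein repaired a standard counterexample to exponential twisting, the two-sided level crossing of a sum of $n$ Gaussian jumps, with a minimum cross-entropy (MinxEnt) density that correlates every pair of jumps. In this paper we ask how far the correlation has to reach. Constraints on $m+1$ consecutive jumps produce Markov densities of order $m$. For Gaussian jumps with first and second moment constraints we determine the smallest relative second moment of the estimator, for every $m<n$, up to a factor polynomial in $n$. Whenever twisting fails, such constraints need $m$ of order $n/\log n$ for polynomial growth. If one density has to serve all levels up to $M$ in the Gaussian problem, then the best exponential rate among all Markov densities of order $m\ge1$ tends to $-(2m+1)\log\cos\frac{\pi}{4m+2}$ as $M\to\infty$. For fixed levels, nonlinear constraints do much better. When the jumps have a density and an everywhere finite moment generating function, either twisting already gives polynomial growth, or memory of order $\log n$ is necessary and sufficient for it.

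**keywords:** minimum cross-entropy, rare events, importance sampling, Markov densities, Chebyshev polynomials.

## 1 Introduction

This paper is about importance sampling for the probability

$$\ell\stackrel{\rm def}{=}P_h(\mathbf X\in A),\qquad A=\{\mathbf x: S(\mathbf x)\ge na\ \text{ or }\ S(\mathbf x)\le -nb\},\tag{1}$$

where $\mathbf X=(X_1,\dots,X_n)$ consists of i.i.d. centred jumps with joint density $h$, $S(\mathbf x)=x_1+\dots+x_n$, and $a,b>0$. If the samples come from a density $f$, the sample size needed for a given relative error is governed by the relative second moment

$$R(f)\stackrel{\rm def}{=}\frac1{\ell^2}\int_A\frac{h(\mathbf x)^2}{f(\mathbf x)}\,d\mathbf x\ \ge 1 .$$

A sequence of densities is asymptotically optimal if $\log R(f)=o(n)$. We call it polynomial if $\log R(f)=O(\log n)$.

Glasserman and Wang [7] showed that twisting all jumps towards the likelier half of $A$ can make $R$ exponentially large. Known remedies are a mixture of two twists [13], a twist that depends on the running sum [6], and the universal distributions of [3]. Ridder and Rubinstein [12, Section 3.1] obtained another one for Gaussian jumps from the minimum cross-entropy (MinxEnt) program with the constraint $E_f[S(\mathbf X)^2]=\rho n^2$. Their density does not depend on the levels $a$ and $b$.

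Under each of these remedies the conditional law of a jump depends on all earlier jumps. In a MinxEnt program the range of dependence is set by the constraints, and the constraint in [12] contains every product $X_iX_j$. It is natural to ask what can be achieved when the constraints only link jumps at distance at most $m$.

The closest earlier results that we know are qualitative. They show that the twisted kernel is the only efficient choice among homogeneous Markov kernels [2], or they characterize when a given change of measure is efficient [8]. Windows of length $m$ have also been studied for prediction under Kullback-Leibler loss [14], but that loss does not bound $R$ from above. Our aim is the best possible $R$ as a function of $m$, with kernels that may depend on both time and $n$.

The paper is arranged as follows. Section 2 introduces local constraints. Section 3 treats Gaussian jumps. Theorem 1 gives the exact rate for moment constraints, which is attained by a density built from a Chebyshev polynomial. Theorem 2 shows that this density has the best rate among all Markov densities of the same order when it has to serve all levels. Section 4 treats general light tails and arbitrary local constraints, for which the critical memory is of order $\log n$ (Theorem 3).

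## 2 The MinxEnt program with local constraints

Write $\mathcal D(f|h)=\int f\log(f/h)$. The MinxEnt program is

$$\inf_f\Big\{\mathcal D(f|h):\ \int f=1,\ \ E_f[w_i(\mathbf X)]=\zeta_i\ \text{ for all } i\Big\},$$

and we consider its solutions

$$f(\mathbf x)=\frac{h(\mathbf x)\exp\big(\sum_i\lambda_iw_i(\mathbf x)\big)}{c(\boldsymbol\lambda)} .\tag{2}$$

Any density (2) under which the $w_i$ are integrable solves the program with $\zeta_i=E_f[w_i]$, because $\mathcal D(\tilde f|h)=\mathcal D(\tilde f|f)+\mathcal D(f|h)$ for every feasible $\tilde f$.

We say that the constraints have *memory* $m$ if each $w_i$ is a sum of functions of at most $m+1$ consecutive jumps. Integrating out $x_n,x_{n-1},\dots$ in (2) then gives

$$f(\mathbf x)=\prod_{t=1}^nf_t(x_t\mid x_{t-m},\dots,x_{t-1}),\tag{3}$$

where nonpositive indices are omitted. Let $\mathcal M_m$ be the class of all densities (3). Memory thus refers to the range of dependence in $f$, and not to the storage used by an algorithm.

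Two of our lower bounds start from Jensen's inequality. If $\nu$ is a density on $A$ with $\mathcal D(\nu|h)<\infty$, then

$$\log\int_A\frac{h^2}{f}\ \ge\ \log E_\nu\Big[\frac{h^2}{f\nu}\Big]\ \ge\ \mathcal D(\nu|f)-2\mathcal D(\nu|h).\tag{4}$$

Throughout, $n\ge2$ and $0\le m<n$. The positive constants $c,C$ may depend on the jump law and the levels, but not on $n$, $m$ or $f$. The constant $C_0$ is absolute. All three may change from line to line.

## 3 Local MinxEnt and Gaussian jumps

In this section the jumps are standard Gaussian and $b=a(1+\epsilon)$ with $\epsilon\ge0$. Suppose that we constrain the means $E_f[X_i]$ and the products $E_f[X_iX_j]$ with $|i-j|\le m$, as in Burg's maximum entropy method [4]. Then (2) becomes

$$f=\mathrm{Normal}\big(\boldsymbol\mu,(I-T)^{-1}\big),$$

where $I-T$ is positive definite and the symmetric matrix $T$ is *$m$-banded*: $T_{ij}=0$ for $|i-j|>m$. Let $\mathcal G_m\subset\mathcal M_m$ be the class of these densities.

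To reach both halves of $A$, the variance must be large in the direction $\mathbf 1=(1,\dots,1)$. The density in [12] changes the variance in that direction only. A banded matrix has to disturb other directions too, and we first compute the least cost of doing so.

### 3.1 An extremal problem for banded matrices

Write $\langle r\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}r(\omega)\,d\omega$, and put

$$N=2m+1,\qquad F(t)=-\tfrac12\log(1-t^2),\qquad \kappa_m(\phi)=-N\log\cos(\phi/N).$$

With $U_{2m}$ the Chebyshev polynomial of the second kind, define

$$r_\phi(\omega)=\sin\frac\phi N\ \,U_{2m}\Big(\cos\frac\phi N\,\cos\frac\omega2\Big).$$

Since $U_{2m}$ is even, $r_\phi$ is a cosine polynomial of degree at most $m$.

**Lemma 1.** *Let $0\le\phi\le\pi/2$, with $\phi<\pi/2$ if $m=0$.*

*(i) If $r$ is a real cosine polynomial of degree at most $m$ with $|r|\le1$ and $r(0)=\sin\phi$, then $\langle F(r)\rangle\ge\kappa_m(\phi)$.*

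*(ii) We have $-\pi/4\le r_\phi\le1$, $r_\phi(0)=\sin\phi$ and $\langle F(r_\phi)\rangle=\kappa_m(\phi)$.*

*(iii) If $\phi<\pi/2$, then $|r_\phi|<1$, and the total variation of $F(r_\phi)$ on $[0,\pi]$ is at most $C_0-\log\cos\phi$.*

For $\phi=\pi/2$, part (i) follows by spectral factorization from the inequality of Lachance, Saff and Varga for polynomials with a prescribed zero [9]. Related problems with a prescribed nonzero value go back to [11]. We claim no novelty for this inequality, and prove the lemma in Appendix A for completeness.

**Lemma 2.** *Consider symmetric $m$-banded $n\times n$ matrices $T$ with spectrum in $(-1,1)$.*

*(i) If $\mathbf 1^TT\mathbf 1=n\sin\phi$ with $0\le\phi<\pi/2$, then $\operatorname{tr}F(T)\ge n\kappa_m(\phi)$.*

*(ii) If $0\le\phi\le\pi/2-1/n$, there is such a matrix with $T\mathbf 1=(\sin\phi)\mathbf 1$ and $\operatorname{tr}F(T)\le n\kappa_m(\phi)+\log n+C_0$.*

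*Proof.* (i) Let $e_\omega=n^{-1/2}(e^{ij\omega})_{j=1}^n$ and $r(\omega)=e_\omega^*Te_\omega$. This is a cosine polynomial of degree at most $m$, with $|r|<1$ and $r(0)=\sin\phi$. As $F$ is convex, Jensen's inequality in an eigenbasis of $T$ gives $e_\omega^*F(T)e_\omega\ge F(r(\omega))$. The average of the left side over $\omega$ is $\operatorname{tr}F(T)/n$. Now apply Lemma 1(i).

(ii) Write $r_\phi(\omega)=\sum_{|k|\le m}r_ke^{ik\omega}$. Extend $\mathbf x\in\mathbb R^n$ to a $2n$-periodic sequence with $x_{1-j}=x_j$, and set $(T\mathbf x)_j=\sum_kr_kx_{j+k}$. Reflecting an index back into $\{1,\dots,n\}$ does not increase its distance to $j$, so $T$ is $m$-banded.

The orthogonal vectors $\big(\cos(\pi k(j-\frac12)/n)\big)_j$, $0\le k<n$, of the discrete cosine transform are eigenvectors, with eigenvalues $r_\phi(\pi k/n)$. Thus $T$ is symmetric, its spectrum lies in $(-1,1)$, and $T\mathbf 1=(\sin\phi)\mathbf 1$. The sum $\sum_kF(r_\phi(\pi k/n))$ differs from $n\langle F(r_\phi)\rangle$ by at most the total variation in Lemma 1(iii). Finally, $\cos\phi\ge2/(\pi n)$. $\square$

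### 3.2 Second moment constraints

For $f\in\mathcal G_m$ we have

$$\frac{h(\mathbf x)^2}{f(\mathbf x)}=\frac{e^{G(\mathbf x)}}{\sqrt{(2\pi)^n\det(I-T)}},\qquad G(\mathbf x)=\tfrac12(\mathbf x-\boldsymbol\mu)^T(I-T)(\mathbf x-\boldsymbol\mu)-|\mathbf x|^2 .\tag{5}$$

The Hessian of $G$ is $-(I+T)$. Note also that $\operatorname{tr}F(T)=-\frac12\log\det(I-T^2)$.

**Lemma 3.** *Suppose that $T$ has spectrum in $(-1,1)$, that $T\mathbf 1=(1-p)\mathbf 1$ with $0<p\le1$, and that $\boldsymbol\mu=\mu_0\mathbf 1$ with $|\mu_0|\le a$. Then*

$$\log R(f)\le\operatorname{tr}F(T)+n\max\Big\{\tfrac p2(a-\mu_0)^2,\ \tfrac p2(b+\mu_0)^2-(b^2-a^2)\Big\}+2\log(1+a\sqrt n)+C_0 .$$

*Proof.* For $\mathbf z\perp\mathbf 1$,

$$G(y\mathbf 1+\mathbf z)=n\psi(y)-\tfrac12\mathbf z^T(I+T)\mathbf z,\qquad\psi(y)=\tfrac p2(y-\mu_0)^2-y^2 .$$

The function $\psi$ is concave and $\psi'(a)\le0\le\psi'(-b)$. So the maximizer $\mathbf x^*$ of $G$ is $a\mathbf 1$ on one half of $A$ and $-b\mathbf 1$ on the other. On either half,

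$$G(\mathbf x)\le G(\mathbf x^*)-\tfrac12(\mathbf x-\mathbf x^*)^T(I+T)(\mathbf x-\mathbf x^*).$$

Integrating (5) gives $\int_Ah^2/f\le2\exp\big(\operatorname{tr}F(T)+n\max\{\psi(a),\psi(-b)\}\big)$. It remains to use the normal tail bound $\ell\ge e^{-na^2/2}/\big(\sqrt{2\pi}(1+a\sqrt n)\big)$. $\square$

The density of [12] has $T$ of rank one, $\mu_0=0$ and $p=1/(\rho n)$. By Lemma 3 it is polynomial for fixed $\rho$. Its logarithmic efficiency ratio therefore tends to 2, which sharpens the bound $2/(1+\epsilon)^2$ given there.

Next we optimize the mean. Let $g(0)=0$ and

$$g(p)=\frac{(a+b)^2}{8}\,\frac{(p-p_0)_+^2}{p},\qquad p_0=\frac{2(b-a)}{a+b}=\frac{2\epsilon}{2+\epsilon}.$$

The function $g$ is nondecreasing and has Lipschitz constant $(a+b)^2/8$. For $p>0$,

$$g(p)=\min\Big\{\max\big(\tfrac12u_+^2,\ \tfrac12u_-^2-(b^2-a^2)\big):\ u_\pm\ge0,\ u_++u_-\ge(a+b)\sqrt p\Big\}.\tag{6}$$

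To see this, take $u_+=\sqrt p\,(a-\mu_0)$ and $u_-=\sqrt p\,(b+\mu_0)$ with

$$\mu_0=a-\tfrac12(a+b)(1-p_0/p)_+ .\tag{7}$$

For $p\le p_0$ this pair gives the value 0. For $p>p_0$ it makes both terms equal to $g(p)$, and any other feasible pair increases one of them.

We can now state the first main result. Define

$$\Delta_m\stackrel{\rm def}{=}\min_{0\le\phi\le\pi/2}\big\{\kappa_m(\phi)+g(1-\sin\phi)\big\}.\tag{8}$$

**Theorem 1.** *Let the jumps be standard Gaussian, $a>0$ and $\epsilon\ge0$. For all $n\ge2$ and $0\le m<n$,*

$$\Big|\log\inf_{f\in\mathcal G_m}R(f)-n\Delta_m\Big|\le C\log n .$$

*If $\epsilon\ge2$, then $\Delta_m=0$. If $\epsilon<2$, then $\Delta_m>0$ for every $m$, and*

$$\Delta_m\sim\frac1{4m}\Big(\arcsin\frac{2-\epsilon}{2+\epsilon}\Big)^2\qquad(m\to\infty).$$

*Proof. Upper bound.* Take a minimizer $\phi$ in (8). If it exceeds $\pi/2-1/n$, replace it by that value, which raises the objective by at most $C/n^2$. Take $T$ from Lemma 2(ii), $p=1-\sin\phi$, and $\mu_0$ from (7). If $p\le p_0$, then $\mu_0=a$. Otherwise $p_0<1$, so $b<3a$ and again $|\mu_0|\le a$. Lemma 3 gives $\log R(f)\le n\Delta_m+C\log n$.

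*Lower bound.* Let $f\in\mathcal G_m$ be arbitrary. If $I+T$ has a negative eigenvalue, then $G\to+\infty$ along an open cone of directions not orthogonal to $\mathbf 1$. Such rays end up in $A$, so $R(f)=\infty$. We may thus assume that $I+T$ is positive semidefinite. Put

$$T'=\frac{T}{1+1/n},\qquad B=I+T+\tfrac1nI,\qquad \mathbf x_+=(a+\tfrac1n)\mathbf 1,\qquad\mathbf x_-=-(b+\tfrac1n)\mathbf 1 .$$

The slab $\{|\mathbf 1^T\mathbf z|\le1\}$ is symmetric, and its translates by $\mathbf x_\pm$ lie in $A$. Moreover,

$$\tfrac12\big(e^{G(\mathbf x_\pm+\mathbf z)}+e^{G(\mathbf x_\pm-\mathbf z)}\big)\ge\exp\big(G(\mathbf x_\pm)-\tfrac12\mathbf z^TB\mathbf z\big).$$

Under $\mathrm{Normal}(0,B^{-1})$ the variance of $\mathbf 1^T\mathbf z$ is at most $n^2$, so the slab has probability at least $c/n$. Also

$$\det(I-T)\det B\le(1+1/n)^{2n}\det(I-T'^2).$$

With (5) and $\ell\le2e^{-na^2/2}$ we obtain

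$$\log R(f)\ge\operatorname{tr}F(T')+\max_\pm G(\mathbf x_\pm)+na^2-\log n-C .\tag{9}$$

Let $p=\mathbf 1^T(I-T)\mathbf 1/n$, and let $u_\pm\ge0$ satisfy $nu_\pm^2=(\mathbf x_\pm-\boldsymbol\mu)^T(I-T)(\mathbf x_\pm-\boldsymbol\mu)$. The triangle inequality for the norm defined by $I-T$ gives $u_++u_-\ge(a+b)\sqrt p$. Hence, by (6),

$$\max_\pm G(\mathbf x_\pm)+na^2\ge ng(p)-C .$$

Define $\phi\in[0,\pi/2)$ by $\sin\phi=(\mathbf 1^TT'\mathbf 1/n)_+$. Then $p\ge1-\sin\phi-1/n$, so $ng(p)\ge ng(1-\sin\phi)-C$. Also $\operatorname{tr}F(T')\ge n\kappa_m(\phi)$, by Lemma 2(i) if $\phi>0$ and trivially if $\phi=0$. Substitution in (9) gives $\log R(f)\ge n\Delta_m-\log n-C$.

*Behaviour of $\Delta_m$.* The term $\kappa_m$ vanishes only at $\phi=0$, and $g(1)=0$ exactly when $\epsilon\ge2$. This decides when $\Delta_m$ is positive. For $\epsilon<2$ let $\phi_0=\arcsin(1-p_0)$. Then $\Delta_m\le\kappa_m(\phi_0)\sim\phi_0^2/(2N)$. Consequently the minimizers $\phi_m$ satisfy $g(1-\sin\phi_m)\to0$, so $\liminf\phi_m\ge\phi_0$. The inequality $\Delta_m\ge\kappa_m(\phi_m)\ge\phi_m^2/(2N)$ finishes the proof. $\square$

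For $\epsilon<2$, second moment constraints with memory $m_n$ can therefore be asymptotically optimal if and only if $m_n\to\infty$. They can be polynomial if and only if $\liminf m_n(\log n)/n>0$.

Table 1 evaluates (8) for the first example of [12]. Its last row is the best attainable limit of the logarithmic efficiency ratio.

| $m$ | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\Delta_m$ | 0.581 | 0.245 | 0.152 | 0.070 | 0.037 |
| $2-2\Delta_m/a^2$ | 1.48 | 1.78 | 1.87 | 1.94 | 1.97 |

*Table 1. Optimal rates for $a=1.5$ and $\epsilon=0.05$.*

### 3.3 One density for all levels

The density of [12] works for all levels at once. We now demand the same of a density with memory $m$, but allow any kernels in (3). Write $R(f;a)$ to display the level, keeping $\epsilon$ fixed, and let

$$\Gamma_n(M)=\inf_{f\in\mathcal M_m}\ \sup_{0<a\le M}\ \frac1n\log R(f;a),\qquad \Delta_m^*=-(2m+1)\log\cos\frac{\pi}{4m+2}.$$

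**Theorem 2.** *Let the jumps be standard Gaussian, and fix $m\ge1$, $\epsilon\ge0$ and $M>0$. Then*

$$\Delta_m^*-\frac5{\sqrt M}\ \le\ \liminf_{n\to\infty}\Gamma_n(M)\ \le\ \limsup_{n\to\infty}\Gamma_n(M)\ \le\ \Delta_m^* .$$

*The upper bound is achieved by densities in $\mathcal G_m$ that depend on neither $M$ nor $\epsilon$.*

*Proof.* For the upper bound, take $T$ from Lemma 2(ii) with $\phi=\pi/2-1/n$, and $\boldsymbol\mu=0$. The maximum in Lemma 3 equals $pa^2/2\le M^2/(4n^2)$, and $\kappa_m(\phi)\le\kappa_m(\pi/2)=\Delta_m^*$.

For the lower bound we apply (4) at a random level. Put

$$p^*=1-r_{\pi/2},\qquad s=\frac1{2-p^*}.$$

By Lemma 1(ii), $s$ is continuous, $\frac12\le s\le5$, and $\Delta_m^*=\frac12\langle\log s-\log p^*\rangle$.

*Step 1: an optimality condition.* Let $p\not\equiv0$ be a nonnegative cosine polynomial of degree at most $m$ with $p(0)=0$. We claim that

$$\langle ps-\log p\rangle\ge\langle p^*s-\log p^*\rangle .\tag{10}$$

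Let $p_t=(1-t)p^*+tp$. For small $t\ge0$ Lemma 1(i) applies to $1-p_t$ with $\phi=\pi/2$. Hence $-\langle\log p_t+\log(2-p_t)\rangle$ is minimal at $t=0$. Using concavity for the first logarithm and expanding the second, we get

$$0\le t\langle\log p^*-\log p\rangle+t\langle(p-p^*)s\rangle+O(t^2),$$

which proves (10).

*Step 2: the test laws.* Let $\mathbf Z$ be a centred Gaussian vector with

$$\operatorname{Cov}(Z_i,Z_j)=\frac1n\sum_{k=1}^{n-1}s(2\pi k/n)\cos\big(2\pi k(i-j)/n\big).$$

It is stationary and lies in $\mathbf 1^\perp$, where its covariance has eigenvalues $s(2\pi k/n)$. Let $\Theta$ be uniform on $(0,M)$ and $V$ uniform on $(0,1/n)$, with $\mathbf Z,\Theta,V$ independent. Put $\mathbf X=(\Theta+V)\mathbf 1+\mathbf Z$.

Given $\Theta=a$, the vector $\mathbf X$ has a density $\nu_a$ on $\{S\ge na\}$. Let $H$ denote differential entropy. Convergence of Riemann sums gives, uniformly in $a\le M$,

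$$H(\nu_a)=\tfrac n2\langle\log(2\pi e\,s)\rangle+o(n),\qquad\mathcal D(\nu_a|h)=\tfrac n2\big(a^2+\langle s-1-\log s\rangle\big)+o(n).\tag{11}$$

*Step 3: the effect of finite memory.* For $f\in\mathcal M_m$, each term $E[-\log f_t]$ is at least the conditional entropy of $X_t$ given its window. By stationarity, and because conditioning reduces entropy,

$$E[-\log f(\mathbf X)]\ge n\,H(X_{m+1}\mid X_1,\dots,X_m).\tag{12}$$

The differences $Y_i=X_{i+1}-X_i=Z_{i+1}-Z_i$ are Gaussian. Changing variables to $(X_1,Y_1,\dots,Y_m)$ shows that the entropy in (12) equals

$$H(Y_m\mid Y_1,\dots,Y_{m-1})+H(X_1\mid Y_1,\dots,Y_m)-H(X_1\mid Y_1,\dots,Y_{m-1}).$$

The second term is at least $H(X_1\mid\mathbf Z,V)=\log M$. The subtracted term is at most $H(X_1)$. Comparison with the density proportional to $\exp(-\operatorname{dist}(x,[0,M])/\sqrt M)$ gives

$$H(X_1)\le\log(M+2\sqrt M)+\frac{E|V+Z_1|}{\sqrt M}\le\log M+\frac5{\sqrt M}.$$

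As $n\to\infty$, the covariance matrix of $(Y_1,\dots,Y_m)$ converges to that of a stationary process with spectral density $|1-e^{i\omega}|^2s(\omega)$, and the limit is nonsingular. So the first term tends to $\frac12\log(2\pi e\sigma^2)$, where $\sigma^2$ is the limiting linear prediction error. We have $\sigma^2=\langle|P|^2s\rangle$ for a real polynomial

$$P(z)=(1-z)(1+c_1z+\dots+c_{m-1}z^{m-1}),\qquad z=e^{i\omega}.$$

Since $P(0)=1$, Jensen's formula gives $\langle\log|P|^2\rangle\ge0$. Taking $p=|P|^2/\sigma^2$ in (10), we find

$$1+\log\sigma^2\ge\langle p^*s-\log p^*\rangle.\tag{13}$$

*Step 4: conclusion.* Apply (4) to $\nu_a$, use $\ell\le2e^{-na^2/2}$, and average over $a$. The average of $\mathcal D(\nu_a|f)$ is $E[-\log f(\mathbf X)]-H(\nu_a)$. None of the error terms depends on $f$, so (11) to (13) yield

$$\begin{aligned}\liminf_{n\to\infty}\Gamma_n(M)+\frac5{\sqrt M}&\ge\tfrac12\big(\log\sigma^2-\langle\log s\rangle\big)-\langle s-1-\log s\rangle\\&\ge\tfrac12\big\langle1-(2-p^*)s+\log s-\log p^*\big\rangle=\Delta_m^*.\qquad\square\end{aligned}$$

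For instance, $\Delta_1^*=\frac12\log(64/27)$. In this case $p^*=\frac34(1-\cos\omega)$, which corresponds to generating $X_t$ as $X_{t-1}$ plus Gaussian noise of variance $8/3$. For large $m$ we have $\Delta_m^*\sim\pi^2/(16m)$.

## 4 Local MinxEnt and general light tails

We return to fixed levels, and allow arbitrary local constraints. Let $h_1$ be the density of a jump and $\Lambda(\theta)=\log E[e^{\theta X_1}]$. For $y$ in the range of $\Lambda'$, define $\theta_y$ by $\Lambda'(\theta_y)=y$, and put

$$q_y(x)=h_1(x)e^{\theta_yx-\Lambda(\theta_y)},\qquad J(y)=\theta_yy-\Lambda(\theta_y).$$

We write $q_y^k$ for the $k$-fold product density.

**Assumption 1.**

- A. The jumps have a density and mean zero, and $\Lambda$ is finite on $\mathbb R$.
- B. The levels $a>0>-b$ lie in the range of $\Lambda'$, and $J(a)\le J(-b)$.

By the Bahadur-Rao theorem [1], for $y>0$ in the range of $\Lambda'$, the probability $P(S\ge ny)$ lies between two constant multiples of $n^{-1/2}e^{-nJ(y)}$. The same holds for $P(S\le ny)$ when $y<0$. In particular, $\ell$ is of order $n^{-1/2}e^{-nJ(a)}$.

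The large deviations solution is $q_a^n$. As in [7], it fails when the other half of $A$ is too heavily penalized:

$$K\stackrel{\rm def}{=}\mathcal D(q_y|q_a)>2\big(J(y)-J(a)\big)\quad\text{for some }y\le-b\text{ in the range of }\Lambda'.\tag{14}$$

For Gaussian jumps, (14) is equivalent to $\epsilon<2$.

### 4.1 Twisting on overlapping blocks

Let $m\ge1$ and $d=\lfloor(m+1)/2\rfloor$. Split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_k$ of length $d$, the last possibly shorter, and let $B_0=B_{k+1}=\emptyset$. Write $L_v(B)=\prod_{i\in B}e^{\theta_vx_i-\Lambda(\theta_v)}$. We use the single constraint function

$$w(\mathbf x)=\sum_{j=0}^k\log\sum_{v\in\{a,-b\}}\sqrt{L_v(B_j)L_v(B_{j+1})},$$

which has memory $m$. Replacing a global average by overlapping local averages is the idea behind Kac potentials in statistical mechanics [10].

With multiplier 1 the MinxEnt solution is $f^{\rm bl}=he^w/E_h[e^w]$. Expanding the product gives

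$$e^{w}=\sum_{v_0,\dots,v_k\in\{a,-b\}}\ \prod_{j=1}^k\sqrt{L_{v_{j-1}}(B_j)L_{v_j}(B_j)} .\tag{15}$$

With $\beta=\int\sqrt{q_aq_{-b}}<1$, the normalizing constant is therefore

$$E_h[e^w]=2\prod_{j=1}^k\big(1+\beta^{|B_j|}\big)\le4\exp(n\beta^d/d).\tag{16}$$

The expansion also gives an exact sampler:

1. Choose $v_0$ uniformly from $\{a,-b\}$.
2. For $j=1,\dots,k$, let $v_j$ differ from $v_{j-1}$ with probability $\beta^{|B_j|}/(1+\beta^{|B_j|})$.
3. Draw the jumps in $B_j$ independently, twisted with parameter $(\theta_{v_{j-1}}+\theta_{v_j})/2$.

### 4.2 The critical memory

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If (14) fails, then $R(q_a^n)\le Cn$.*

*(ii) For $m\ge1$ we have $R(f^{\rm bl})\le C\sqrt n\,\exp(n\beta^d/d)$. In particular, $R(f^{\rm bl})\le C\sqrt n$ when $m\ge2\log n/\log(1/\beta)$.*

*(iii) If (14) holds, then every $f\in\mathcal M_m$ satisfies*

$$\log R(f)\ge c\,n\,e^{-Km-C\sqrt m}-C(m+1)\log n .$$

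*In that case bounded memory is never asymptotically optimal, and a polynomial sequence needs $m\ge(1-o(1))(\log n)/K$.*

*Proof.* (i) The half $\{S\ge na\}$ contributes at most $e^{-2nJ(a)}$ to the second moment. Let $y=\min\{-b,\Lambda'(-\theta_a)\}$. On $\{S\le-nb\}$ we have $(\theta_a+\theta_y)(S-ny)\ge0$, and therefore

$$E_h\big[e^{n\Lambda(\theta_a)-\theta_aS};\,S\le-nb\big]\le e^{n(\Lambda(\theta_a)-\theta_ay-J(y))}=e^{n(\mathcal D(q_y|q_a)-2J(y))}\le e^{-2nJ(a)} .$$

Divide by $\ell^2$.

(ii) Keeping only the two constant sequences in (15) shows that $e^w\ge e^{nJ(a)}$ on $A$. Thus $R(f^{\rm bl})\le E_h[e^w]\,e^{-nJ(a)}/\ell$, and (16) gives the bound.

(iii) We show that the kernels must differ from $q_a$ on windows typical of $q_y$, and that such windows are too frequent under $q_a$. Since $R\ge1$, by enlarging $C$ we may assume that $n$ is large and $m\le(\log n)/K$.

*Step 1: reduction to one kernel.* Let $\nu_a$ and $\nu_y$ be $h$ conditioned on $\{S\ge na\}$ and on $\{S\le ny\}$, and let $\ell_a,\ell_y$ be the probabilities of these events. Both laws are exchangeable and live on $A$. Write $\nu_v^{(j)}$ for their $j$-dimensional marginals. For $v\in\{a,y\}$,

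$$\mathcal D(\nu_v|q_v^n)\le-\log\ell_v-nJ(v)\le C\log n .$$

Following Csiszár [5], we use superadditivity of the divergence from a product law over disjoint blocks. It gives

$$\mathcal D(\nu_v^{(m+1)}|q_v^{m+1})\le\eta\stackrel{\rm def}{=}\frac{C(m+1)\log n}{n}=o(1).\tag{17}$$

Let $\bar f=(n-m)^{-1}\sum_{t>m}f_t$ be the average kernel, and put

$$d_v=\mathcal D\big(\nu_v^{(m+1)}\,\big|\,\nu_v^{(m)}\otimes\bar f\big),\qquad\tau(W)=\|\bar f(\cdot\mid W)-q_a\|_1\quad(W\in\mathbb R^m).$$

By data processing and exchangeability, the $t$-th term in the chain rule for $\mathcal D(\nu_v|f)$ is at least $\mathcal D(\nu_v^{(m+1)}|\nu_v^{(m)}\otimes f_t)$ when $t>m$. Convexity then gives $\mathcal D(\nu_v|f)\ge(n-m)d_v$. By (4),

$$\log R(f)\ge(n-m)d_v-2\log(\ell/\ell_v),\qquad v\in\{a,y\}.\tag{18}$$

Below, $E_v$ denotes expectation for $W\sim q_v^m$.

*Step 2: the upper half of $A$.* The Hellinger distance $\|\sqrt p-\sqrt q\|_2$ is at most $\sqrt{\mathcal D(p|q)}$ and at least $\frac12\|p-q\|_1$. Apply its triangle inequality along the chain

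$$q_a^{m+1},\qquad\nu_a^{(m+1)},\qquad\nu_a^{(m)}\otimes\bar f,\qquad q_a^m\otimes\bar f .$$

With (17) this gives $\frac14E_a[\tau^2]\le(2\sqrt\eta+\sqrt{d_a})^2\le8\eta+2d_a$. Since $\ell/\ell_a\le C$, (18) implies

$$\log R(f)\ge c\,n\,E_a[\tau^2]-C(m+1)\log n .\tag{19}$$

*Step 3: the lower half of $A$.* Choose $\delta>0$ with $K>2(J(y)-J(a))+4\delta$. The Donsker-Varadhan formula states that $\mathcal D(p|q)=\sup_u\{\int up-\log\int e^uq\}$, the supremum being over bounded functions. Fix a bounded $u$ with

$$\int uq_y-\log\int e^uq_a>K-\delta,$$

and let $C_1=e^{2\|u\|_\infty}$. Then $\log\int e^u\bar f(\cdot\mid W)\le\log\int e^uq_a+C_1\tau(W)$.

Apply the same formula to $d_y$, conditionally on the window. As $u$ and $\tau$ are bounded, (17) and Pinsker's inequality let us replace $\nu_y^{(m+1)}$ by $q_y^{m+1}$ in the resulting expectations at a cost $o(1)$. For large $n$ we get

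$$d_y\ge K-2\delta-C_1E_y[\tau].$$

If $\log R(f)\ge\delta n/2$, we are done. Otherwise (18) gives $d_y\le2(J(y)-J(a))+\delta$ for large $n$, and hence

$$E_y[\tau]\ge c_1\stackrel{\rm def}{=}\delta/C_1 .$$

*Step 4: change of measure.* Since $\tau\le2$, the event $\{\tau\ge c_1/2\}$ has $q_y^m$-probability at least $c_1/4$. Under $q_y^m$, the variable $\log(q_y^m/q_a^m)$ has mean $Km$ and variance at most $Cm$. By Chebyshev's inequality it exceeds $Km+C\sqrt m$ with probability at most $c_1/8$, for a suitable $C$. Therefore

$$E_a[\tau^2]\ge\frac{c_1^2}{4}\cdot\frac{c_1}8\,e^{-Km-C\sqrt m}.$$

Substitution in (19) completes the proof. $\square$

The proof of (iii) uses the windows only through their size. The same bound therefore holds if each kernel depends on any prescribed set of at most $m$ earlier jumps.

For Gaussian jumps with $\epsilon<2$ we may take $K=(a+b)^2/2$, and $\beta=e^{-(a+b)^2/8}$. The memory needed for a polynomial estimator then lies between $(2-o(1))(a+b)^{-2}\log n$ and $16(a+b)^{-2}\log n$. By Theorem 1, second moment constraints need memory of order $n/\log n$ for the same task.

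## 5 Conclusion and further research

We have measured how much of the correlation in the MinxEnt density of [12] is needed. When twisting fails, no constraints of bounded memory are asymptotically optimal. Second moment constraints give a polynomial estimator for Gaussian jumps only if they span almost the whole path, whereas one nonlinear constraint does so with logarithmic memory. That gain depends on knowing the levels: for all levels at once, no Markov density has a better exponential rate than the Gaussian one.

Two questions remain open. The constants in Theorem 3(ii) and (iii) do not match, so we have determined only the order of the critical memory. We also do not know whether the asymptotic rate $\pi^2/(16m)$ of Theorem 2 persists for non-Gaussian jumps.

## Appendix A

Here we prove Lemma 1, using the lattice factorization of complementary filters [15].

**Lemma 4.** *Let $P,Q$ be real polynomials of degree at most $d$, with $P(0)>0$ and $|P|^2+|Q|^2=1$ on the unit circle. Then there are $\alpha_0,\dots,\alpha_d\in(-\pi/2,\pi/2)$ such that*

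$$P(0)=\prod_k\cos\alpha_k,\qquad P(1)+iQ(1)=\exp\Big(i\sum_k\alpha_k\Big).$$

*Proof.* The case $d=0$ is clear. For $d\ge1$ let $\tan\alpha_d=Q(0)/P(0)$, and define

$$\tilde P=P\cos\alpha_d+Q\sin\alpha_d,\qquad z\tilde Q=Q\cos\alpha_d-P\sin\alpha_d .$$

The last expression vanishes at 0, so $\tilde Q$ is a polynomial of degree less than $d$. The coefficient of $z^d$ in $P(z)P(1/z)+Q(z)Q(1/z)=1$ is $P_dP_0+Q_dQ_0=0$, so $\tilde P$ also has degree less than $d$. The new pair satisfies the hypotheses, and

$$P(0)=\tilde P(0)\cos\alpha_d,\qquad P(1)+iQ(1)=e^{i\alpha_d}\big(\tilde P(1)+i\tilde Q(1)\big).$$

Induction finishes the proof. $\square$

*Proof of Lemma 1.* (i) We may assume $r^2\not\equiv1$. By the Fejér-Riesz theorem, $1-r(\omega)^2=|P(e^{i\omega})|^2$ for a real polynomial $P$ of degree at most $2m$, with $P(0)>0$ and no zeros in the open unit disc. Jensen's formula gives $\langle F(r)\rangle=-\log P(0)$.

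Apply Lemma 4 with $d=2m$ and $Q(e^{i\omega})=e^{im\omega}r(\omega)$. Since $\sin\sum\alpha_k=Q(1)=\sin\phi$, we have $|\sum\alpha_k|\ge\phi$. The function $-\log\cos$ is even and convex on $(-\pi/2,\pi/2)$, so

$$\langle F(r)\rangle=-\sum_{k=0}^{2m}\log\cos\alpha_k\ge-N\log\cos(\phi/N).$$

(ii) and (iii). The case $\phi=0$ is trivial. Otherwise let $\alpha=\phi/N$ and

$$\mathbf M(z)=\begin{pmatrix}\cos\alpha&-z\sin\alpha\\ \sin\alpha&z\cos\alpha\end{pmatrix},\qquad\begin{pmatrix}P\\Q\end{pmatrix}=\mathbf M(z)^N\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $P(0)=\cos^N\alpha$. For $z=e^{i\omega}$ the matrix is unitary, so $|P|^2+|Q|^2=1$. The matrix $e^{-i\omega/2}\mathbf M$ has determinant 1 and trace $2x$, where $x=\cos\alpha\cos(\omega/2)$. By the Cayley-Hamilton theorem its $N$-th power is

$$U_{N-1}(x)\,e^{-i\omega/2}\mathbf M-U_{N-2}(x)I .$$

The lower left entry shows that $|Q|=|r_\phi|$. Hence $|r_\phi|\le1$, and by Jensen's formula

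$$\langle F(r_\phi)\rangle=-\langle\log|P|\rangle\le-\log P(0)=\kappa_m(\phi).$$

Since $r_\phi(0)=\sin\alpha\,U_{N-1}(\cos\alpha)=\sin\phi$, part (i) gives equality.

For the remaining bounds write $x=\cos\vartheta$. As $\omega$ runs from 0 to $\pi$, the angle $\vartheta$ increases from $\alpha$ to $\pi/2$, and

$$r_\phi=\sin\alpha\,\frac{\sin N\vartheta}{\sin\vartheta}.$$

For $m=0$ this is constant. For $m\ge1$ its zeros are at $\vartheta=j\pi/N$, $1\le j\le m$. All roots of $U_{2m}$ are real and simple. Therefore $r_\phi$ decreases from $\sin\phi$ to 0 before the first zero, and $|r_\phi|$ is unimodal on each subsequent lobe. Beyond the $j$-th zero,

$$|r_\phi|\le\frac{\alpha}{\sin(j\pi/N)}\le\frac{\pi}{4j}.$$

Thus $r_\phi\ge-\pi/4$, and $|r_\phi|<1$ when $\phi<\pi/2$. The total variation of $F(r_\phi)$ is at most

$$F(\sin\phi)+2\sum_{j\ge1}F\Big(\frac\pi{4j}\Big)=-\log\cos\phi+C_0 .\qquad\square$$
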